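\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[title]{appendix}
\newtheorem{assume}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tO}{\widetilde O}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Individual Causal Inference\\in Short Panels With Multiple Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In short panels with interactive fixed effects, the main guarantee available for estimated individual treatment effects is that their conditional bias tends to zero (Tian, 2023). Their mean squared error generally does not, and we determine how small it can be made. When the shocks are independent of the individual characteristics, we construct an estimator whose conditional bias is of order $1/n$, up to logarithms, where $n$ is the size of the smaller treatment group. Its mean squared error converges to the exact minimax risk of an oracle who knows all coefficients and the distribution of the shocks. This holds for every shock distribution with four moments, and the number of factors need not be known. We then find the optimal speed at which the oracle can be learned. For mutually independent shocks with $s$ times differentiable densities, and $f\le 2s$ factors with loadings in general position, the minimax mean squared distance to the oracle is $n^{-1+1/\{(f+1)(2s+1)\}}$, up to logarithms. The exponent does not depend on the number of outcomes or periods, improves with the number of factors, and is attained without knowing $s$ or $f$.
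\end{abstract}

\section{Introduction}

Policy evaluation with microeconomic data often has to allow for selection on characteristics that the researcher cannot see. Interactive fixed effects models do so without requiring parallel trends. They permit consistent estimation of average effects from a fixed number of periods \citep{imbens,callaway,lei}, and of the systematic effect on a single unit when the number of periods grows \citep{baiwang}.

\cite{tian} studies individual effects when there are many individuals, few periods and several related outcomes. Some pretreatment outcomes stand in for the unobserved characteristics, and other outcomes serve as instruments. The main result of that paper, its Proposition 1, states that the bias of the resulting GMM estimator, given the observed and unobserved characteristics of the individual, tends to zero. It gives no rate and no statement about precision. Precision is the main concern in this setting, because an individual's own shocks do not average out as the sample grows.

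The contribution of this paper is to replace asymptotic unbiasedness by optimality. The method is to regress a preliminary estimate of the individual effects, across individuals and nonparametrically, on the residuals of the factor model, and to subtract the centred fit. The residuals are free of the unobserved characteristics, so only noise is removed.

We obtain three improvements. First, under moment conditions alone, a linear version of the estimator has bias of order $1/n$, up to logarithms, and attains the smallest variance among linear unbiased rules (Proposition \ref{p:lin}). Second, if the shocks are independent of the characteristics, the nonparametric version keeps this order of bias and attains the exact minimax risk for the actual, unknown distribution of the shocks (Proposition \ref{p:univ}). The gain over linear rules can be arbitrarily large. Third, we determine the rate at which the minimax rule can be learned (Propositions \ref{p:upper} and \ref{p:lower}), which is our main result. With two factors and twice differentiable shock densities, for instance, the rate is $n^{-14/15}$, however many outcomes enter the regression. By comparison, the rate for estimating just one such density from directly observed shocks is $n^{-4/5}$.

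Section \ref{s:theory} presents the model, the estimators and the results, and relates them to earlier methods. Section \ref{s:con} concludes. All proofs are in the appendix.

\section{Theory}\label{s:theory}

\subsection{Set Up}

We use the model of \cite{tian}. There are $K$ outcomes in each of $T$ periods. The $N_1$ individuals in group $1$ are treated from period $T_0+1$ onwards, and the $N_0$ individuals in group $0$ are never treated. Stack the $J=KT$ observed outcomes of individual $i$ in $Y_i$, and let $X_i$ list the covariates of all periods without repetition. In group $d\in\{0,1\}$,
\begin{equation}\label{e:model}
Y_i=\beta_dX_i+\Lambda_d\mu_i+\eps_i,
\end{equation}
where $\mu_i\in\R^f$ is unobserved and $f\ge1$ is unknown. The rows of $\beta_d$ and $\Lambda_d$ are the coefficients of the potential outcomes observed in group $d$. The rows in the set $\cP$ of pretreatment outcomes are common to both groups.

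Fix a posttreatment outcome with index $o$, let $e_o$ be the corresponding unit vector, and write $H_i=(X_i',\mu_i')'$. The individual treatment effect at $h=(x',\mu')'$ is
\[
\tau(h)=e_o'(\beta_1-\beta_0)x+\delta'\mu,\qquad \delta=(\Lambda_1-\Lambda_0)'e_o .
\]

\begin{assume}\label{a:1}
The pairs $(H_i,\eps_i)$ are independent across individuals, identically distributed within each group, and have finite fourth moments. In each group $\E(H_iH_i')$ is nonsingular.
\end{assume}

\begin{assume}\label{a:2}
In group $d$, $\E(\eps_i\mid H_i)=0$ and $\E(\eps_i\eps_i'\mid H_i)=\Sigma_d$. The matrix $\Sigma_d$ is block diagonal for a known partition of the $J$ outcomes.
\end{assume}

\begin{assume}\label{a:3}
\leavevmode
\begin{enumerate}[label=\arabic*)]
\item The rows of $\Lambda_d$ in $\cP$ have rank $f$.
\item For each block $\mathcal B$ there are two known disjoint unions $\mathcal A_1,\mathcal A_2$ of other blocks such that the rows of $\Lambda_d$ in each have rank $f$, for $d=0,1$.
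\end{enumerate}
\end{assume}

\begin{remark}
The blocks may be periods, outcomes or single entries. Part 2 of Assumption \ref{a:3} is a block form of the condition of \cite{anderson}, and implies $J\ge2f+1$. It says that every outcome has valid and relevant instruments. \cite{tian} lists only part 1, but the proof there also uses valid and relevant instruments for outcome $o$. Remark \ref{r:target} covers the case where only those are available.
\end{remark}

Our nonlinear estimators need independence in place of mean independence. A condition of this kind is also used by \cite{imbens}. It leaves selection on $\mu_i$ unrestricted.

\begin{assume}\label{a:4}
Within each group, $\eps_i$ is independent of $H_i$.
\end{assume}

Throughout, $J$ is fixed and $n=\min(N_0,N_1)\to\infty$. We fix an individual $i$ in group $d$, and write $\E_h$ for expectation given $H_i=h$. The notation $a\lesssim b$, or $a=\tO(b)$, means that $|a|\le(\log n)^Cb$ for all $n\ge n_0$, where $C$ and $n_0$ do not depend on $h$. Euclidean norms are written $|\cdot|$, and $[x]_b$ is $x$ truncated to $[-b,b]$.

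\subsection{Estimation}

We begin with a preliminary estimator and a vector of residuals. In group $d$, let $\Gamma_d$ be the population least squares coefficient of $Y_i$ on $X_i$, and let $\Xi_d$ be the second moment matrix of $Y_i-\Gamma_dX_i$. If $\Pi_d$ is the coefficient of $\mu_i$ on $X_i$, then
\[
\Gamma_d=\beta_d+\Lambda_d\Pi_d,\qquad \Xi_d=S_d+\Sigma_d,\qquad S_d=\Lambda_d\Omega_d\Lambda_d',
\]
with $\Omega_d$ positive definite. Thus $S_d$ agrees with $\Xi_d$ off the diagonal blocks. By Assumption \ref{a:3}, its diagonal blocks are
\[
S_{d,\mathcal B\mathcal B}=\Xi_{d,\mathcal B\mathcal A_1}(\Xi_{d,\mathcal A_2\mathcal A_1})^+\,\Xi_{d,\mathcal A_2\mathcal B},
\]
where $^+$ is the Moore--Penrose inverse. The vector $\gamma_d=(S_{d,\cP\cP})^+S_{d,\cP o}$, padded with zeros outside $\cP$, satisfies $\Lambda_0'\gamma_d=\Lambda_1'\gamma_d=\Lambda_d'e_o$. Consequently $\Gamma_d'(e_o-\gamma_d)=\beta_d'(e_o-\gamma_d)$. Put $c=\gamma_1-\gamma_0$, $W_i=(X_i',Y_i')'$ and $Q_d=I-S_dS_d^+$, and define $\theta$ and $A_d$ by
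\begin{align}
U_i=\theta'W_i&=c'Y_i+\{(e_o-\gamma_1)'\Gamma_1-(e_o-\gamma_0)'\Gamma_0\}X_i=\tau(H_i)+c'\eps_i,\label{e:U}\\
R_i=A_dW_i&=Q_d(Y_i-\Gamma_dX_i)=Q_d\eps_i.\label{e:R}
\end{align}
From now on we drop the subscript $d$. Note that $\Lambda'c=\delta$, and that $Q$ is the orthogonal projection on $\ker\Lambda'$.

Removing from $U_i$ its linear projection on $R_i$ gives $\theta_L'W_i$, where
\[
\theta_L=\theta-A'\{\E(R_iR_i')\}^+\E(R_iU_i).
\]
Since $\E\{R_i\tau(H_i)\}=0$ and $\{v:\Lambda'v=\delta\}=c+\operatorname{col}Q$, we have $\theta_L'W_i=\tau(H_i)+v_L'\eps_i$, where $v_L$ attains
\[
V_L=\min\{v'\Sigma v:\Lambda'v=\delta\}.
\]

The vector $\psi$ collecting $\theta,\theta_L,A,Q$ and $\Sigma=\Xi-S$ is an explicit function of the second moments of $W$ in the two groups. Divide the individuals other than $i$ in each group evenly into three folds. On a given fold, compute $\wh\psi$ from the formulas above with sample moments, with two modifications: every inverse discards singular values below $1/\log n$, and the entries of the final result are truncated at $\pm\log n$. The first makes it unnecessary to know $f$. The second ensures that expectations exist, which can fail for instrumental variables estimators \citep{kinal}. Unless stated otherwise, $\wh\psi$ comes from fold 1, $\wh U_j=\wh\theta'W_j$ and $\wh R_j=\wh AW_j$.

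\begin{prop}\label{p:lin}
Under Assumptions \ref{a:1}--\ref{a:3}, the estimator $\wh\tau_i^L=\wh\theta_L'W_i$ satisfies
\[
\E_h\wh\tau^L_i-\tau(h)=\tO\Big(\frac{1+|h|}{n}\Big),\qquad
\E_h\{\wh\tau^L_i-\tau(h)\}^2=V_L+\tO\Big(\frac{1+|h|^2}{n}\Big).
\]
\end{prop}

Under Assumption \ref{a:4} we can remove more. Define
\[
g(y)=\E(c'\eps_i\mid R_i=y),\qquad \tau_i^*=U_i-g(R_i),\qquad V^*=\E\Var(c'\eps_i\mid R_i)\le V_L .
\]
The oracle $\tau_i^*$ is the estimator of \cite{pitman} for model \eqref{e:model} with known coefficients and known shock distribution. It is unbiased with variance $V^*$ at every $h$. Although the shocks are never observed, \eqref{e:U} and \eqref{e:R} give
\begin{equation}\label{e:key}
\E(U_j\mid R_j)=\E\tau(H_j)+g(R_j)
\end{equation}
in group $d$. We therefore fit a regression function $\wh\varphi$ on fold 2 and set
\begin{equation}\label{e:est}
\wh\tau_i=\wh U_i-\wh\varphi(\wh R_i)+\mathbb P_3\,\wh\varphi(\wh R),
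\end{equation}
where $\mathbb P_l$ denotes the average over the members of group $d$ in fold $l$.

For our first choice of $\wh\varphi$, let $\mathcal K$ be the reproducing kernel Hilbert space of $\exp(-|y-\tilde y|^2/2)$ on $\R^J$. Let $\check U_j,\check R_j$ be computed with the estimate of $\psi$ from fold 2. Take $\wh\varphi$ to be the minimiser of smallest norm of $\mathbb P_2\{\check U-\varphi(\check R)\}^2$ over $\|\varphi\|_{\mathcal K}\le\log n$. This is a kernel ridge regression.

\begin{prop}\label{p:univ}
Under Assumptions \ref{a:1}--\ref{a:4}, with this choice of $\wh\varphi$ and any $0<\alpha<1/2$:
\begin{enumerate}[label=(\roman*)]
\item $\E_h\wh\tau_i-\tau(h)=\tO\{(1+|h|^2)/n\}$;
\item $\sup_{|h|\le n^\alpha}\big|\E_h\{\wh\tau_i-\tau(h)\}^2-V^*\big|\to0$;
\item every sequence of estimators $\tilde\tau_i$, even one that uses the true coefficients and distributions, satisfies $\liminf_n\sup_{|h|\le n^\alpha}\E_h\{\tilde\tau_i-\tau(h)\}^2\ge V^*$.
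\end{enumerate}
\end{prop}

\begin{remark}
For normal shocks $V^*=V_L$. By (iii), Proposition \ref{p:lin} is therefore already minimax over all shock distributions with a given covariance. Proposition \ref{p:univ} is minimax for each distribution separately, and the difference can be as large as possible. Suppose that $f=1$, $\delta\ne0$, the loadings are nonzero and not all equal in absolute value, and the shocks are independent random signs. No two values of $\eps_i$ differ by a multiple of $\Lambda$, so $R_i$ determines $\eps_i$ and $V^*=0<V_L$. Here $\wh\tau_i$ is consistent for the individual effect with $K$ and $T$ fixed.
\end{remark}

\begin{remark}\label{r:target}
Suppose that we only have instruments for outcome $o$, as in \cite{tian}. That is, $\cP$ is a set of pretreatment outcomes with loadings of rank $f$, and $\mathcal I$ is another set with loadings of rank $f$ whose shocks are uncorrelated with those in $\mathcal O=\cP\cup\{o\}$. Restrict $Y_i$ to $\mathcal O$ and replace $S_d$ by $\Xi_{d,\mathcal O\mathcal I}\Xi_{d,\mathcal I\mathcal O}$. This matrix again has the form $\Lambda\Omega\Lambda'$ with $\Omega$ positive definite. Proposition \ref{p:lin} and parts (i) and (ii) of Proposition \ref{p:univ} then hold with the same proofs, with $V_L$ and $V^*$ defined for the shorter vector.
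\end{remark}

\subsection{Model Selection}

Proposition \ref{p:univ} gives no rate for the risk. The regression \eqref{e:key} has $J-f$ regressors, so one might expect each added outcome to slow it down. We now show that a suitable selection procedure avoids this when the shocks are mutually independent.

For an integer $s\ge2$, let $\cF(s,L)$ be the class of positive, $s$ times continuously differentiable densities $p$ on $\R$ with mean zero such that
\[
p(x)\le Le^{-|x|/L},\qquad |p^{(l)}(x)|\le L(1+|x|)^lp(x)\quad(1\le l\le s).
\]
Logistic densities and centred finite mixtures of normals belong to such classes. Symmetry is not required.

\begin{assume}\label{a:5}
In group $d$, the entries of $\eps_i$ are independent with densities $p_1,\dots,p_J\in\cF(s,L)$, and no row of $\Lambda$ is zero. The characteristics in both groups, and the shocks in the other group, have a finite exponential moment.
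\end{assume}

Let $\kappa$ be the largest integer such that every $\kappa$ rows of $\Lambda$ are linearly independent. Then $1\le\kappa\le f$, and $\kappa=f$ for loadings in general position. Put
\[
\rho=2s(\kappa+1)+\min(\kappa,2s)+1,\qquad r_n=n^{-1+1/\rho}.
\]
When $\kappa\le2s$ we have $\rho=(\kappa+1)(2s+1)$.

The function $g$ is a ratio of integrals of products over the column space of $\Lambda$, and our candidate models have the same form. Let $B=\log^2n$, and fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. An \emph{$m$-term function} is a function $\chi(x)\sum_ku_ke^{\ii kx}$ with at most $m$ integer frequencies $|k|\le n$, whose coefficients have real and imaginary parts in $n^{-3}\Z\cap[-n,n]$. Let $\mathcal U_m$ be the set of functions
\[
F(z)=\operatorname{Re}\sum_{\nu\in\Z^J,\ |\nu|_\infty\le B^2}2^{a_\nu}\prod_{j=1}^Ju_{\nu j}(Bz_j-\nu_j),
\]
with integers $|a_\nu|\le n$ and $m$-term functions $u_{\nu j}$. The matrix $\wh Q$ is an orthogonal projection, and we write $\cR F(y)=\int_{\ker\wh Q}F(y+v)\,dv$. The $m$th model $\cG_m$ consists of the functions
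\[
\varphi=a+\Big[\frac{\cR F_1+\dots+\cR F_J}{\cR F_0}\Big]_{B^2},\qquad a\in n^{-1}\Z\cap[-B^2,B^2],\quad F_0,\dots,F_J\in\mathcal U_m,
\]
where a ratio with zero denominator is set to zero. Counting parameter choices, $\log n\le\log|\cG_m|\lesssim m$. We choose $\wh\varphi$ by minimising
\begin{equation}\label{e:pen}
\mathbb P_2\{[\wh U]_{B^2}-\varphi(\wh R)\}^2+\frac{B^5\log|\cG_m|}{n}\qquad\text{over }1\le m\le n,\ \varphi\in\cG_m .
\end{equation}
The procedure uses none of $s$, $L$, $f$ and $\kappa$.

\begin{prop}\label{p:upper}
Under Assumptions \ref{a:1}--\ref{a:5}, the estimator given by \eqref{e:est} and \eqref{e:pen} satisfies
\begin{gather*}
\E_h(\wh\tau_i-\tau_i^*)^2\lesssim r_n,\\
\E_h\wh\tau_i-\tau(h)=\tO\big(n^{-1+1/(2\rho)}\big),\qquad
\E_h\{\wh\tau_i-\tau(h)\}^2=V^*+\tO(r_n),
\end{gather*}
uniformly over $|h|\le\log n$ and $p_1,\dots,p_J\in\cF(s,L)$, with the rest of the model fixed.
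\end{prop}

The next result shows that no estimator approaches the oracle faster when $\kappa\le2s$. Write $\bar c=(I-Q)c=\Lambda(\Lambda'\Lambda)^{-1}\delta$.

\begin{prop}\label{p:lower}
In the setting of Proposition \ref{p:upper}, let $N_d=O(n)$, let $L$ exceed a constant depending only on $s$, and let $\mu_j\sim N(0,I_f)$ independently of $X_j$ in group $d$. Suppose that $\bar c$ has a nonzero entry in some set of $\kappa+1$ linearly dependent rows of $\Lambda$. Then, for every $h$,
\[
\inf_{\tilde\tau_i}\ \sup_{p_1,\dots,p_J\in\cF(s,L)}\E_h(\tilde\tau_i-\tau_i^*)^2\ \gtrsim\ n^{-1+1/\{(\kappa+1)(2s+1)\}},
\]
even if the estimators may use the true coefficients.
\end{prop}

\begin{remark}
If $\kappa=f$, the condition on $\bar c$ is simply $\delta\ne0$, meaning that the effect depends on $\mu_i$. In general it excludes only a proper subspace of values of $\delta$. Since $s\ge2$, the two bounds always match when there are at most four factors.
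\end{remark}

\begin{remark}
The exponent has the following interpretation. The distribution of $R_i$ involves only frequencies $\omega$ with $\Lambda'\omega=0$, and such a vector has at least $\kappa+1$ nonzero entries unless it is zero. A rapid oscillation in one shock density therefore matters only if $\kappa$ other densities oscillate at matching frequencies. Lemma \ref{l:sparse} shows that few such matches can be large.
\end{remark}

\subsection{Related methods}

\subsubsection{Linear imputation}

When the GMM coefficients of \cite{tian} are consistent, the error of that estimator converges to $v'\eps_i$ for some $v$ with $\Lambda'v=\delta$. The same holds for averages over sets of pretreatment outcomes, so the limiting variance is at least $V_L$. \cite{imbens} allow an unknown number of factors and estimate an average effect. \cite{fusejima} allow this for a single treated unit, with an imputation error that is again linear in the shocks. Our $\wh\tau_i^L$ is a feasible version of the factor score of \cite{bartlett}, and Proposition \ref{p:lin} mainly serves as a base for the later results. \cite{liuxu} study conformal inference on unit-level counterfactuals, which is a different goal from ours.

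\subsubsection{Equivariant and empirical Bayes estimation}

The form of the oracle is due to \cite{pitman}, and its minimaxity goes back to \cite{girshick}. Proposition \ref{p:univ}(iii) is a version of that classical fact, which we prove without assuming a density. \cite{zhang} uses invariance under an unknown factor space to remove incidental parameters from a likelihood, whereas we estimate a function of them.

Subtracting a regression on variables that share only the noise is the idea of half-sibling regression \citep{scholkopf}. \cite{ignatiadis} also replace knowledge of the noise distribution by a regression across units. They use exchangeable replicates and target the Bayes risk, so their estimator shrinks and is in general biased for a given individual. Here the loadings are unknown and the guarantees hold at each $h$.

It is known that a convolution can be estimated faster than its components when the summands are observed \citep{frees}. In our problem no shock is observed. The criterion \eqref{e:pen} is complexity regularisation in the sense of \cite{barron}, and the lower bound uses Assouad's method \citep{tsybakov}. We are not aware of an earlier version of Lemma \ref{l:sparse} or of the rate in Propositions \ref{p:upper} and \ref{p:lower}.

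\subsection{Inference}

\cite{tian} notes that the bootstrap proposed there tends to overstate the variance, and leaves a correction open. For the estimator in Proposition \ref{p:univ}, the identity $V^*=c'\Sigma c-\Var g(R_i)$ gives a direct estimate. Let $\wh V$ be $\wh c'\wh\Sigma\wh c$ minus the variance of $\wh\varphi(\wh R)$ under $\mathbb P_3$.

\begin{prop}\label{p:var}
In the setting of Proposition \ref{p:univ}, $\wh V\to V^*$ in probability.
\end{prop}

The limiting error need not be normal, so this result does not justify normal confidence intervals.

\section{Conclusion}\label{s:con}

In a short panel, individual treatment effects can be estimated with nearly no bias and with the minimax risk of an oracle who knows the whole model. For smooth independent shocks, the oracle can be learned at a rate whose exponent does not depend on the number of outcomes.

Several questions remain. The rate is sharp only up to logarithms, whose power in our proof grows with $J$, and the two bounds differ when $\kappa>2s$. The lower bound concerns the distance to the oracle, not the excess risk. The search in \eqref{e:pen} is finite but impractical, unlike the kernel regression in Proposition \ref{p:univ}, and a fast algorithm with the same rate would be useful. Finally, the nonlinear correction relies on Assumption \ref{a:4} and may introduce bias without it.

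\begin{appendices}
\section{Proofs}

The letter $C$ denotes constants that may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$. Let $M$ collect the second moments of $W$ in the two groups, and let $\wh M$ be its sample analogue on a fold.

\begin{lemma}\label{l:first}
Under Assumptions \ref{a:1}--\ref{a:3}, $|\wh\psi|\lesssim1$, $\E|\wh\psi-\psi|^2\lesssim1/n$ and $|\E\wh\psi-\psi|\lesssim1/n$. Under Assumptions \ref{a:1}--\ref{a:5}, the following also holds, and all bounds are uniform over the densities. The event $\cE=\{|\wh M-M|\le B^3n^{-1/2}\}$ fails with negligible probability. On $\cE$ the truncation is inactive, $\wh Q$ has rank $J-f$, and $|\wh\psi-\psi|\lesssim n^{-1/2}$.
\end{lemma}

\begin{proof}
Near a matrix of rank $k$, the pseudoinverse of the best rank $k$ approximation is a smooth function, because the $k$th singular value is separated from the next. Replace each inverse in the formula for $\psi$ by this function, with $k$ the population rank. This gives a smooth map $\Psi$ near $M$ with $\Psi(M)=\psi$.

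If $|\wh M-M|\le1/B$ and $n$ is large, each matrix to be inverted is, in turn, within $C/B$ of its population value. The threshold $1/\log n$ then selects the population rank, and $\wh\psi=\Psi(\wh M)$. If $|\wh M-M|>1/B$, we still have $|\wh\psi|\le C\log n$. In both cases
\[
|\wh\psi-\psi|\lesssim|\wh M-M|,\qquad |\wh\psi-\psi-D\Psi(M)(\wh M-M)|\lesssim|\wh M-M|^2 .
\]
The first claim follows from $\E\wh M=M$ and $\E|\wh M-M|^2\le C/n$.

Under Assumption \ref{a:5}, the shock variances in group $d$ lie in a compact subset of $(0,\infty)$. Hence $M$ lies in a compact set on which the ranks are constant, and the bounds are uniform. The mean of $|W|^21\{|W|>B\}$ is negligible. Markov's inequality for this part of $WW'$, and Hoeffding's inequality for the rest, show that $\cE$ fails with negligible probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lin}]
We have $\wh\tau_i^L-\tau(h)=v_L'\eps_i+(\wh\theta_L-\theta_L)'W_i$, where $\wh\theta_L$ is independent of $(H_i,\eps_i)$. The bias is $(\E\wh\theta_L-\theta_L)'\E_hW_i$. The mean squared error is
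\[
V_L+2(\E\wh\theta_L-\theta_L)'\E_h(W_iv_L'\eps_i)+\E_h\{(\wh\theta_L-\theta_L)'W_i\}^2 .
\]
Apply Lemma \ref{l:first} and $\E_h|W_i|^2\le C(1+|h|^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:univ}]
We use two facts. A function $\varphi\in\mathcal K$ and its first two derivatives are bounded by $C\|\varphi\|_{\mathcal K}$, and $\mathcal K$ is dense in $L^2$ of every probability measure on $\R^J$ \citep[Corollary 4.36 and Theorem 4.63]{steinwart}. Let $\|\cdot\|$ be the $L^2$ norm for the law of $R$, and let $\varphi^*=\E\tau(H)+g$.

By \eqref{e:key}, $\E\{\varphi(R)^2-2U\varphi(R)\}=\|\varphi-\varphi^*\|^2-\|\varphi^*\|^2$. The fit $\wh\varphi$ minimises $\mathbb P_2\{\varphi(\check R)^2-2\check U\varphi(\check R)\}$. We bound the difference between these criteria uniformly over $\|\varphi\|_{\mathcal K}\le\log n$. Replacing $(\check U,\check R)$ by $(U,R)$ costs $\tO\{|\check\psi-\psi|\,\mathbb P_2(1+|W|^2)\}$, where $\check\psi$ is the estimate from fold 2. By Cauchy--Schwarz this has mean $\tO(n^{-1/2})$. Write $\varphi(y)=\langle\varphi,k_y\rangle_{\mathcal K}$ with $\|k_y\|_{\mathcal K}=1$. The remaining difference is at most
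\[
\log^2n\,\|(\mathbb P_2-\E)\,k_R\otimes k_R\|_{\mathcal K\otimes\mathcal K}+2\log n\,\|(\mathbb P_2-\E)\,Uk_R\|_{\mathcal K},
\]
which also has mean $\tO(n^{-1/2})$. Therefore
\begin{equation}\label{e:cons}
\E\|\wh\varphi-\varphi^*\|^2\le\inf_{\|\varphi\|_{\mathcal K}\le\log n}\|\varphi-\varphi^*\|^2+\tO(n^{-1/2})\to0 .
\end{equation}

Let $\bar\varphi$ be the integral of $\wh\varphi$ under the law of $R$. Then
\begin{align*}
\wh\tau_i-\tau_i^*={}&(\wh\theta-\theta)'W_i-\{\wh\varphi(\wh R_i)-\wh\varphi(R_i)\}+\mathbb P_3\{\wh\varphi(\wh R)-\wh\varphi(R)\}\\
&+\{\mathbb P_3\wh\varphi(R)-\bar\varphi\}-\{\wh\varphi(R_i)-\bar\varphi-g(R_i)\}.
\end{align*}

(i) The last two terms have mean zero under $\E_h$, by Assumption \ref{a:4}. For $j=i$ or $j$ in fold 3,
\[
\wh\varphi(\wh R_j)-\wh\varphi(R_j)=\nabla\wh\varphi(R_j)'(\wh A-A)W_j+\tO(|\wh A-A|^2|W_j|^2).
\]
As $\wh\psi$ is independent of $(\wh\varphi,W_j)$, Lemma \ref{l:first} shows that each of the first three terms has mean $\tO\{(1+|h|^2)/n\}$.

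(ii) The first four terms have second moments $\tO\{(1+|h|^2)/n\}$. Since $g(R)$ has mean zero, the second moment of the fifth is at most the left side of \eqref{e:cons}. Thus $\E_h(\wh\tau_i-\tau_i^*)^2\to0$ uniformly over $|h|\le n^\alpha$, while $\E_h\{\tau_i^*-\tau(h)\}^2=V^*$.

(iii) Fix $x$, and give $\mu_i$ the uniform prior on the ball of radius $n^\alpha/2$. The other individuals are independent of $(\mu_i,\eps_i)$ and do not affect the Bayes risk. Observing $Y_i$ is equivalent to observing $R_i$ and $\tilde\mu=\mu_i+\Lambda^+\eps_i$. With $\xi=\delta'\Lambda^+\eps_i$ we have $\delta'\mu_i=\delta'\tilde\mu-\xi$, so the Bayes risk is $\E\Var(\xi\mid\tilde\mu,R_i)$.

The total variation distance between the laws of $(\eps_i,\tilde\mu)$ and $(\eps_i,\mu_i)$ tends to zero by dominated convergence. For fixed $b$, the best predictor of $[\xi]_b$ is bounded by $b$. Hence
\[
\E\Var([\xi]_b\mid\tilde\mu,R_i)\ge\E\Var([\xi]_b\mid\mu_i,R_i)-o(1)=\E\Var([\xi]_b\mid R_i)-o(1).
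\]
For any conditioning variables, $\{\E\Var(\,\cdot\mid\cdots)\}^{1/2}$ is $1$-Lipschitz on $L^2$. Letting $b\to\infty$ shows that the Bayes risk has lower limit at least $\E\Var(\xi\mid R_i)$. This equals $V^*$, because $c'\eps_i-\xi=c'R_i$.
\end{proof}

The next lemma is the source of the exponent $\rho$. For $k\in\Z^J$, put $w(k)=(1+|\Lambda'k|)^{-2s(\kappa+2)}$.

\begin{lemma}\label{l:sparse}
Suppose that $\sum_{l\in\Z}(1+|l|)^{2s}|u_{jl}|^2\le1$ for $j=1,\dots,J$. For each integer $m\ge2$ there are sets $\mathcal N_j\subset\Z$ with $|\mathcal N_j|\le Cm\log m$ and
\[
\sum_{k\notin\mathcal N_1\times\dots\times\mathcal N_J}w(k)\prod_j|u_{jk_j}|^2\le Cm^{1-\rho}\log m,
\]
where $C$ depends only on $\Lambda$ and $s$.
\end{lemma}

\begin{proof}
Given $k$, let $S$ index $\kappa+1$ entries of largest absolute value, and let
\[
\ell(k)=1+\max\Big(|\Lambda'k|,\ \max_{j\notin S}|k_j|\Big).
\]
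Considering which term attains the maximum, we get
\begin{equation}\label{e:two}
w(k)\prod_{j\notin S}(1+|k_j|)^{-2s}\le\ell(k)^{-2s},\qquad
w(k)\prod_{j=1}^J(1+|k_j|)^{-2s}\le\ell(k)^{-2s(\kappa+2)}.
\end{equation}
By the second inequality, all $k$ with $\ell(k)\ge m$ together contribute at most $m^{-2s(\kappa+2)}\le m^{1-\rho}$. Put all integers of absolute value at most $C_0m$ into every $\mathcal N_j$, where $C_0$ is large. Divide the remaining $k$, which have $\ell(k)<m$ and $|k|_\infty>C_0m$, into $O(\log m)$ classes according to $S$ and the power of two $D\le m$ with $D\le\ell(k)<2D$.

Fix a class. Its members satisfy $|\Lambda_S'k_S|\le CD$. If the rows in $S$ are independent, then $|k|\le Cm$, and the class is empty for large $C_0$. Otherwise $\ker\Lambda_S'$ is spanned by a vector $b$ with no zero entry, since any $\kappa$ rows are independent. Each member then has an integer $\nu$ with $|k_j-\nu Db_j|\le CD$ for all $j\in S$. For large $C_0$, this and $|k|_\infty>C_0m$ force $|k_j|\ge m$ for all $j\in S$. Define
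\[
I_{j\nu}=\{l\in\Z:|l-\nu Db_j|\le CD,\ |l|\ge m\},\qquad x_\nu=\prod_{j\in S}\sum_{l\in I_{j\nu}}|u_{jl}|^2 .
\]
By the first inequality in \eqref{e:two}, the members attached to $\nu$ contribute at most $D^{-2s}x_\nu$.

For each $j$, an integer lies in a bounded number of the sets $I_{j\nu}$, so $\sum_\nu\sum_{l\in I_{j\nu}}|u_{jl}|^2\le Cm^{-2s}$. H\"older's inequality gives $\sum_\nu x_\nu^{1/(\kappa+1)}\le Cm^{-2s}$. The $t$th largest $x_\nu$ is therefore at most $C(m^{-2s}/t)^{\kappa+1}$. For the $\lceil m/D\rceil$ largest, add $I_{j\nu}$ to $\mathcal N_j$ for each $j\in S$. This adds $O(m)$ integers. What remains of the class contributes at most
\[
CD^{-2s}m^{-2s(\kappa+1)}(D/m)^\kappa\le Cm^{1-\rho},
\]
since $1\le D\le m$. Summing over the classes completes the proof.
\end{proof}

In the next two lemmas we impose Assumptions \ref{a:1}--\ref{a:5}, condition on fold 1 and suppose that $\cE$ occurs. Write $p(z)=\prod_jp_j(z_j)$. The tail bound gives a fixed interval containing a point at which $p_j\ge1/C$. Integrating $|(\log p_j)'(x)|\le L(1+|x|)$ from that point yields
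\begin{equation}\label{e:logp}
|\log p(z)|\le C(1+|z|^2).
\end{equation}
The vector $\wh Q\eps$ has density $q=\cR p$ on $\wh E=\operatorname{col}\wh Q$. Let $\|\cdot\|$ now denote the norm of $L^2(q)$, and put
\[
\wh g(y)=\E(\wh c'\eps\mid\wh Q\eps=y)=\cR(p\,\wh c'z)(y)/q(y).
\]

\begin{lemma}\label{l:net}
For some $m\lesssim n^{1/\rho}$, there is $G\in\cG_m$ with $a=0$ and $\|G-\wh g\|^2\lesssim r_n$.
\end{lemma}

\begin{proof}
\emph{Step 1: a Fourier bound.} Let $\chi_J(z)=\prod_j\chi(z_j)$, with Fourier transform $\Phi$, which decays faster than any power. For $v\in\ell^2(\Z^J)$, put $F_v(z)=\chi_J(z)\sum_kv_ke^{\ii k'z}$. The Fourier transform of $\cR F_v$ on $\wh E$ is the restriction of that of $F_v$. Plancherel's theorem, Cauchy--Schwarz and $\sup_\omega\sum_k|\Phi(\omega-k)|\le C$ give
\begin{align}
\int_{\wh E}|\cR F_v|^2&=C\int_{\wh E}\Big|\sum_kv_k\Phi(\omega-k)\Big|^2d\omega
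\le C\sum_k|v_k|^2\int_{\wh E}|\Phi(\omega-k)|\,d\omega\nonumber\\
&\le C\sum_k|v_k|^2\{1+|(I-\wh Q)k|\}^{-2s(\kappa+2)}.\label{e:slice}
\end{align}
If $|k|_\infty\le n^{1/4}$, then $|(\wh Q-Q)k|=o(1)$, so the last weight is at most $Cw(k)$.

\emph{Step 2: one product.} Let $u_1,\dots,u_J$ be supported in $[-1,1]$, with $C^s$ norms $\tO(1)$. Each equals $\chi$ times its $2\pi$-periodic Fourier series, and its coefficients satisfy the hypothesis of Lemma \ref{l:sparse} up to a factor $\tO(1)$. Apply that lemma with $\lceil n^{1/\rho}\rceil$. Keep the frequencies in $\mathcal N_j\cap[-n^{1/4},n^{1/4}]$ and round their coefficients to the grid. This gives $m$-term functions $\tilde u_j$ with $m\lesssim n^{1/\rho}$.

Now apply \eqref{e:slice} to the difference of the two products. Frequencies with $|k|_\infty>n^{1/4}$ contribute $\tO(n^{-s/2})=\tO(1/n)$, and rounding contributes $\tO(1/n)$. The other omitted frequencies contribute $\tO(r_n)$ by Lemma \ref{l:sparse}. Hence
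\begin{equation}\label{e:prod}
\int_{\wh E}\big|\cR(u_1\otimes\dots\otimes u_J-\tilde u_1\otimes\dots\otimes\tilde u_J)\big|^2\lesssim r_n .
\end{equation}

\emph{Step 3: localisation.} Take a smooth $\vartheta\ge0$ supported in $[-1,1]$ whose integer translates sum to one. Put $\vartheta_\nu(z)=\prod_j\vartheta(Bz_j-\nu_j)$ and $\Theta=\sum_{|\nu|_\infty\le B^2}\vartheta_\nu$. Then $0\le\Theta\le1$, with $\Theta=1$ for $|z|_\infty\le B-1$ and $\Theta=0$ for $|z|_\infty\ge B+1$. On $|z|_\infty\le2B$, the density $p$ changes by a bounded factor over distances $O(1/B)$.

Choose $2^{a_\nu}$ within a factor two of $p(\nu/B)$, which is allowed by \eqref{e:logp}. By the derivative bounds in $\cF(s,L)$, each of the functions $\vartheta_\nu p$ and $\vartheta_\nu p\,\wh c_lz_l$, $1\le l\le J$, has the form $2^{a_\nu}\prod_ju_j(Bz_j-\nu_j)$ with $u_j$ as in Step 2. Replace $u_j$ by $\tilde u_j$, sum over $\nu$ and take real parts. This gives $F_0,F_1,\dots,F_J\in\mathcal U_m$.

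After applying $\cR$, the error from cell $\nu$ has the form $2^{a_\nu}B^{-f}\Delta_\nu(By-\wh Q\nu)$. By \eqref{e:prod}, $\int\Delta_\nu^2\lesssim r_n$, and $\Delta_\nu$ vanishes outside the ball of radius $2\sqrt J$. Wherever this error is nonzero, $q(y)\ge2^{a_\nu}B^{-f}/C$. To see this, integrate $p(y+v)$ over those $v\in\ker\wh Q$ within $1/B$ of $(I-\wh Q)\nu/B$. There are $\tO(1)$ cells and $2^{a_\nu}\le C$. With $q_1=\cR(\Theta p\,\wh c'z)$, it follows that
\[
\int_{\wh E}\frac{\{\cR F_0-\cR(\Theta p)\}^2+(\sum_{l=1}^J\cR F_l-q_1)^2}{q}\lesssim r_n .
\]
By Jensen's inequality, $\int\{q-\cR(\Theta p)\}^2/q\le\E\{1-\Theta(\eps)\}$ and $\|\wh g-q_1/q\|^2\le\E[(\wh c'\eps)^2\{1-\Theta(\eps)\}]$. Both are negligible. Also $|q_1|\le B^2q$ for large $n$. Finally, whenever $|q_1|\le bq$,
\[
\big|[\tilde q_1/\tilde q]_b-q_1/q\big|\le4\{|\tilde q_1-q_1|+b|\tilde q-q|\}/q,
\]
as one checks separately for $|\tilde q-q|\ge q/2$ and $|\tilde q-q|<q/2$. Apply this with $b=B^2$, $\tilde q=\cR F_0$ and $\tilde q_1=\sum_{l=1}^J\cR F_l$, then square and integrate against $q$.
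\end{proof}

It remains to control the use of estimated residuals. For $h=(x',\mu')'$, put $\bar w(h)=(x',(\beta x+\Lambda\mu)')'$. Since $A\bar w(h)=0$, we can write
\begin{equation}\label{e:shift}
\wh R=\wh Q\{\eps+\zeta(H)\},\qquad \wh U=\wh c'\{\eps+\zeta(H)\}+t(H),
\end{equation}
where $\zeta(h)=(\wh A-A)\bar w(h)\in\wh E$, and $t(h)=\wh\theta'\bar w(h)-\wh c'\zeta(h)$ is linear with bounded coefficients.

\begin{lemma}\label{l:pert}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $|z|,|h|\le B$, we have $g(Qz)=\tO(1)$ and
\[
\wh g\big(\wh Q\{z+\zeta(h)\}\big)-g(Qz)=b_n(z,h)'(\wh\psi-\psi)+\tO(1/n),
\]
where $b_n$ is nonrandom and $|b_n|\lesssim1$.
\item If $\E F(H,\eps)^2\lesssim1$, then
\[
\E\big[F(H,\eps+\zeta(H))1\{|H|,|\eps|\le B\}\big]=\E F(H,\eps)+\tO\big(n^{-1/2}\E|F(H,\eps)|\big),
\]
up to a negligible term. This also holds with $H$ fixed at any $|h|\le B$.
\end{enumerate}
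\end{lemma}

\begin{proof}
(i) Define
\[
G(z,\tilde\Lambda,\tilde c)=\frac{\int_{\R^f}\tilde c'(z+\tilde\Lambda v)\,p(z+\tilde\Lambda v)\,dv}{\int_{\R^f}p(z+\tilde\Lambda v)\,dv}.
\]
Then $g(Qz)=G(z,\Lambda,c)$ and $\wh g(\wh Qz)=G(z,\wh\Lambda,\wh c)$, where $\wh\Lambda=\Lambda-(\wh Q-Q)\Lambda$ spans $\ker\wh Q$. Let $|z|\le2B$, and let $(\tilde\Lambda,\tilde c)$ lie in a small fixed ball around $(\Lambda,c)$. By \eqref{e:logp}, the integral of $p(z+\tilde\Lambda v)$ over $|v|\le1$ is at least $e^{-CB^2}$. The region $|v|>B^3$ contributes at most $e^{-B^3/C}$ to either integral, so removing it changes $G$ negligibly. On the remaining region, the first two derivatives of $p$ are $\tO(p)$. The restricted ratio and its first two derivatives in $(z,\tilde\Lambda,\tilde c)$ are therefore $\tO(1)$. The increments $\zeta(h)$, $\wh\Lambda-\Lambda$ and $\wh c-c$ are linear in $\wh\psi-\psi$ and are $\tO(n^{-1/2})$. Taylor's theorem gives the claim.

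(ii) By a change of variables, the left side equals
\[
\E\Big[F(H,\eps)\frac{p(\eps-\zeta(H))}{p(\eps)}1\{|H|\le B,\ |\eps-\zeta(H)|\le B\}\Big].
\]
On the indicated event the ratio is $1+\tO(n^{-1/2})$. Its complement has negligible probability, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
We always have $|\wh\varphi|\le2B^2$ and $|\wh\theta|\lesssim1$. Together with Jensen's inequality for $g$, this shows that $\wh\tau_i$ and $\tau_i^*$ have fourth moments $\tO(1)$ under $\E_h$. At negligible cost we may thus restrict to $\cE$ and to $|\eps_i|\le B$.

\emph{Step 1: the regression.} Condition on fold 1, and put $\varphi^*=\E t(H)+\wh g$. Then
\begin{equation}\label{e:ideal}
\E\{\wh c'\eps+t(H)\mid\wh Q\eps\}=\varphi^*(\wh Q\eps).
\end{equation}
By Lemma \ref{l:net} and a choice of intercept, some $\varphi_0\in\cG_{m_0}$ with $m_0\lesssim n^{1/\rho}$ has $\|\varphi_0-\varphi^*\|^2\lesssim r_n$. For any candidate $\varphi$, let $\eta=\|\varphi-\varphi_0\|$ and
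\[
D_\varphi=\{[\wh U]_{B^2}-\varphi(\wh R)\}^2-\{[\wh U]_{B^2}-\varphi_0(\wh R)\}^2,
\]
so that $|D_\varphi|\le6B^2|\varphi-\varphi_0|(\wh R)\le24B^4$. If the shift $\zeta(H)$ is removed from \eqref{e:shift}, then by \eqref{e:ideal} the mean of $D_\varphi$ is $\eta^2-2\langle\varphi-\varphi_0,\varphi^*-\varphi_0\rangle$, up to a negligible truncation error. Lemma \ref{l:pert}(ii) restores the shift and gives, uniformly in $\varphi$,
\[
\E D_\varphi\ge\eta^2/2-\tO(r_n),\qquad \E D_\varphi^2\le CB^4\eta^2+1/n .
\]
By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$,
\[
\mathbb P_2D_\varphi\ge\eta^2/4-\tO(r_n)-CB^4\log|\cG_m|/n\qquad\text{for all }m\le n,\ \varphi\in\cG_m .
\]
The penalty in \eqref{e:pen} dominates the last term for large $n$, and the penalty of $m_0$ is $\tO(r_n)$. Comparing the criterion at $\wh\varphi$ and $\varphi_0$ gives $\|\wh\varphi-\varphi_0\|^2\lesssim r_n$ on this event. Hence $u=\wh\varphi-\varphi^*$, whose norm is always $\tO(1)$, satisfies
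\begin{equation}\label{e:u}
\E(\|u\|^2\mid\text{fold 1})\lesssim r_n\quad\text{on }\cE .
\end{equation}

\emph{Step 2: distance to the oracle.} Write $\wh\tau_i-\tau_i^*=\Delta_1-u(\wh R_i)+\Delta_2$, where
\[
\Delta_1=(\wh\theta-\theta)'W_i-\{\wh g(\wh R_i)-g(R_i)\},\qquad \Delta_2=\mathbb P_3\wh\varphi(\wh R)-\E t(H).
\]
By Lemma \ref{l:pert}(i), $\Delta_1$ is $\tO(1/n)$ plus a linear form in $\wh\psi-\psi$, whose coefficients are $\tO(1)$ and depend only on $(\eps_i,h)$. Let $\bar u=\int uq$, and condition on folds 1 and 2. By Lemma \ref{l:pert}(ii), $u(\wh R_i)1\{|\eps_i|\le B\}$ has second moment $\tO(\|u\|^2+1/n)$ and mean
\begin{equation}\label{e:m1}
\bar u+\tO(n^{-1/2}\|u\|+1/n).
\end{equation}
The term $\Delta_2$ has variance $\tO(1/n)$. To find its mean, restrict the bounded function $\wh\varphi-\E t(H)=u+\wh g$ to $|H|,|\eps|\le B$, and use both parts of Lemma \ref{l:pert} and $\E g(R)=0$. The mean is
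\begin{equation}\label{e:m2}
\bar u+\bar b_n'(\wh\psi-\psi)+\tO(n^{-1/2}\|u\|+1/n),
\end{equation}
with $\bar b_n=\tO(1)$ nonrandom. Together with \eqref{e:u}, these bounds give $\E_h(\wh\tau_i-\tau_i^*)^2\lesssim r_n$.

\emph{Step 3: bias.} Lemma \ref{l:first} gives $|\E\{(\wh\psi-\psi)1_{\cE}\}|\lesssim1/n$, so the linear forms have means $\tO(1/n)$. The terms $\bar u$ in \eqref{e:m1} and \eqref{e:m2} cancel. The bias is therefore $\tO\{(r_n/n)^{1/2}\}=\tO(n^{-1+1/(2\rho)})$.

\emph{Step 4: risk.} Let $e=\tau_i^*-\tau(h)=c'\eps_i-g(R_i)$. It suffices to bound $\E_h\{e(\wh\tau_i-\tau_i^*)\}$. The term $e\Delta_1$ has mean $\tO(1/n)$, as in Step 3. The term $e\Delta_2$ has negligible mean, since $\Delta_2=\tO(1)$ is independent of $\eps_i$ and $\E e=0$. By Lemma \ref{l:pert}(i), $e=\wh e(\eps_i+\zeta(h))+\tO(n^{-1/2})$, where $\wh e(z)=\wh c'z-\wh g(\wh Qz)$. Given folds 1 and 2, $\E\{\wh e(\eps)u(\wh Q\eps)\}=0$. Lemma \ref{l:pert}(ii) thus bounds the conditional mean of $e\,u(\wh R_i)$ by $\tO(n^{-1/2}\|u\|+1/n)$. The cross term is $\tO\{(r_n/n)^{1/2}\}=\tO(r_n)$, as required.
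\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
\emph{Step 1: the densities.} Relabel the outcomes so that the dependent rows are $\lambda_j'$, $j\in S=\{1,\dots,\kappa+1\}$, and $\bar c_1\ne0$. Take $b\ne0$ supported on $S$ with $\Lambda'b=0$. All its entries in $S$ are nonzero. Let
\[
D=\log n,\qquad a=m^{-s-1/2}D^{-s-2},
\]
where $m$ is the smallest integer for which $na^{2\kappa+2}\le1/D$. Then $a^{2\kappa+2}$ has order $1/(nD)$, and $m\gtrsim n^{1/\{(\kappa+1)(2s+1)\}}$.

For signs $\sigma_{jk}$, $j\in S$, $1\le k\le m$, let $p_j$ be proportional to the standard normal density times $1+\Delta_j$, where
\[
\Delta_j(x)=2a\sum_{k=1}^m\sigma_{jk}\cos\{(Db_jk+1\{j=1\})x\}.
\]
Let the other $p_j$ be standard normal. Since $|\Delta_j|\le2am\to0$, these are symmetric positive densities for all signs. Their normalising constants differ negligibly from one, because all frequencies are at least $D/C$ in absolute value.

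For $l\le s$, $|\Delta_j^{(l)}|$ is bounded by the supremum of a trigonometric polynomial of degree $m$. Its coefficients are the signs $\sigma_{jk}$ times fixed numbers, and have Euclidean norm at most $Ca(Dm)^s\sqrt m=CD^{-2}$. For independent uniform signs, the Salem--Zygmund inequality bounds such a supremum by $C\sqrt{\log m}$ times this norm, with probability tending to one \citep[Chapter 6]{kahane}. By Leibniz's rule, a fraction $1-o(1)$ of the sign arrays therefore give densities in $\cF(s,L)$. Call these arrays admissible.

\emph{Step 2: the frequencies that matter.} Expand $\Pi_\sigma(z)=\prod_{j\in S}\{1+\Delta_j(z_j)\}$ into exponentials $e^{\ii\omega'z}$. They are indexed by $(k_j)\in\{-m,\dots,m\}^S$, with $\omega_j=Db_jk_j+\operatorname{sgn}(k_1)1\{j=1\}$, and their coefficients are at most one in absolute value. We have
\[
\Lambda'\omega=D\sum_{j=2}^{\kappa+1}b_j(k_j-k_1)\lambda_j+\operatorname{sgn}(k_1)\lambda_1 .
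\]
As $\lambda_2,\dots,\lambda_{\kappa+1}$ are independent, $|\Lambda'\omega|\ge D/C$ unless all $k_j$ are equal. The terms with equal $k_j$ sum to
\begin{equation}\label{e:res}
1+2a^{\kappa+1}\sum_{k=1}^m\sigma_k\cos(\omega^{(k)\prime}z),\qquad \sigma_k=\prod_{j\in S}\sigma_{jk},\quad \omega^{(k)}=Dkb+e_1 .
\end{equation}

Let $\xi\sim N(0,I_J)$ be independent of $\mu\sim N(0,I_f)$. Given $\Lambda\mu+\xi$, the vector $\xi$ is normal with covariance $\Lambda(I+\Lambda'\Lambda)^{-1}\Lambda'$. Hence $|\E(e^{\ii\omega'\xi}\mid\Lambda\mu+\xi)|\le e^{-|\Lambda'\omega|^2/C}$. Similarly,
\begin{equation}\label{e:gauss}
\E(\bar c'\xi\,e^{\ii\omega'\xi}\mid Q\xi=y)=\ii\,\bar c'\omega\,e^{\ii\omega'y}e^{-|(I-Q)\omega|^2/2}.
\end{equation}
The number of terms is polynomial in $n$. So in both conditional expectations, the terms of $\Pi_\sigma$ outside \eqref{e:res} have a uniformly negligible sum.

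\emph{Step 3: the signs cannot be learned.} The density of $\Lambda\mu+\eps$ relative to that of $\Lambda\mu+\xi$ is $\E\{\Pi_\sigma(\xi)\mid\Lambda\mu+\xi\}/\E\Pi_\sigma(\xi)$. It is at least $1/2$. By Step 2, reversing one sign $\sigma_{1k}$ changes it by at most $Ca^{\kappa+1}$. The Kullback--Leibler divergence between the two laws of the data on the other individuals is thus at most $CN_da^{2\kappa+2}\to0$. This reversal also reverses $\sigma_k$. By Pinsker's inequality, any estimator of $(\sigma_1,\dots,\sigma_m)$ based on these data makes at least $\{1/2-o(1)\}m$ errors in expectation, on average over all sign arrays. Inadmissible arrays contribute $o(m)$ to this average. Hence some admissible array gives at least $m/3$ expected errors.

\emph{Step 4: approximating the oracle requires the signs.} Since $(c-\bar c)'\eps_i=c'R_i$, we have $\tau_i^*=\tau(h)+\bar c'\eps_i-g_\sigma(\eps_i)$, where
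\[
g_\sigma(z)=\frac{\E\{\bar c'\xi\,\Pi_\sigma(\xi)\mid Q\xi=Qz\}}{\E\{\Pi_\sigma(\xi)\mid Q\xi=Qz\}} .
\]
The denominator is $1+o(1)$ uniformly. By \eqref{e:res}, \eqref{e:gauss} and $(I-Q)b=0$, the numerator differs negligibly from
\[
G_\sigma(z)=-2\bar c_1e^{-|(I-Q)e_1|^2/2}a^{\kappa+1}\sum_{k=1}^m\sigma_k\sin(\omega^{(k)\prime}Qz).
\]
Let $\|\cdot\|_0$ be the $L^2$ norm under $N(0,I_J)$. As $Q\omega^{(k)}=Dkb+Qe_1$, the Gram matrix of these sines differs negligibly from $I_m/2$. Therefore
\[
\|G_\sigma-G_{\tilde\sigma}\|_0^2\ge a^{2\kappa+2}\#\{k:\sigma_k\ne\tilde\sigma_k\}/C,\qquad
\|g_\sigma-G_\sigma\|_0^2=o(ma^{2\kappa+2}).
\]

Given $\tilde\tau_i$ and $h=(x',\mu')'$, let $\tilde g(z)$ be $\tau(h)+\bar c'z-\tilde\tau_i$ evaluated at $X_i=x$ and $Y_i=\beta x+\Lambda\mu+z$. This function depends only on the data of the other individuals. The shock density is at least half the normal density, so
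\[
\E_h(\tilde\tau_i-\tau_i^*)^2\ge\tfrac12\E\|\tilde g-g_\sigma\|_0^2 .
\]
Choose $(\tilde\sigma_k)$ to minimise $\|\tilde g-G_{\tilde\sigma}\|_0$. The triangle inequality gives
\[
a^{2\kappa+2}\#\{k:\sigma_k\ne\tilde\sigma_k\}\le C\|\tilde g-g_\sigma\|_0^2+o(ma^{2\kappa+2}).
\]
By Step 3, some admissible array has $\E_h(\tilde\tau_i-\tau_i^*)^2\ge ma^{2\kappa+2}/C\gtrsim m/n$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:var}]
Lemma \ref{l:first} gives $\wh c'\wh\Sigma\wh c\to c'\Sigma c$ in probability. With $\bar\varphi$ as in the proof of Proposition \ref{p:univ}, \eqref{e:cons} and the Lipschitz bound on $\wh\varphi$ give $\E\,\mathbb P_3\{\wh\varphi(\wh R)-\bar\varphi-g(R)\}^2\to0$. The sample standard deviations of $\wh\varphi(\wh R)$ and $g(R)$ therefore differ by $o_p(1)$. The law of large numbers for $g(R)$ and $g(R)^2$ completes the proof.
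\end{proof}
\end{appendices}

\end{document}
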